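# Simultaneous Orthogonal Matching Pursuit With Noise Stabilization: The Price of Fixed Weights on Gaussian Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous orthogonal matching pursuit with noise stabilization (SOMP-NS) assigns a fixed weight to each of $K$ measurement vectors with noise variances $\sigma_k^2$. This paper determines how much it can cost to keep the weights fixed. We study exact recovery of $s=\lfloor n^\theta\rfloor$ atoms in $s$ iterations, where $0<\theta<1$, for a normalized Gaussian dictionary with $n\to\infty$ atoms. The coefficients have independent random signs and finitely many row amplitudes. The sum $\sum_k\sigma_k^{-2}$ is of order $\log n$ and exceeds an explicit threshold.

For fixed $K$ and a number of measurements proportional to $s\log n$, a suitable set of $p$ weight vectors always comes within a factor $K^{1/p}$ of the number of measurements that freely varying weights need. Conversely, we construct instances on which every pursuit using at most $p$ selection norms loses a factor arbitrarily close to $\lfloor K^{1/p}\rfloor$. The worst-case price of fixed weights is therefore exactly $K$.

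A gap remains for constant amplitudes. With $K$ proportional to $\log n$ and a suitable noise profile, one change of weights succeeds with $O(s)$ measurements, while every fixed norm fails from that number up to a constant times $s\log n$.

## 1 Introduction

Compressed sensing seeks to recover a sparse vector from a few noisy linear measurements. In the multiple measurement vector model, $K$ sparse vectors with a common support are observed through one dictionary. Simultaneous orthogonal matching pursuit (SOMP) [3] estimates this support one atom at a time. It scores each atom by adding its absolute correlations with the $K$ residuals.

The $K$ measurement vectors, or channels, may differ in quality. Determe, Louveaux, Jacques and Horlin [1] therefore introduced SOMP-NS, which multiplies the $k$-th correlation by a weight $q_k$ chosen before the first iteration. They bounded its failure probability and derived the weights $q_k\propto\sigma_k^{-2}$ from a conjectured refinement of their bound.

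In their simulations, these weights were the best ones when all channels shared the same signs. With independent signs, the best weights moved towards uniform weights as the support grew. The reason was left open.

### 1.1 Motivation & objective

The correct atoms that have not yet been selected act as a second source of noise. This interference is equally strong in all channels and disappears as the run proceeds. Early and late iterations may therefore call for different weights.

Our objective is to turn this observation into lower bounds that hold for every choice of weights, and to show that these bounds are tight.

### 1.2 Detailed contribution

All results concern the asymptotic model of Section 2 and exact recovery in $s$ iterations.

1. **A $K^{1/p}$ law.** For fixed $K$, independent signs and noise satisfying (8), the worst-case cost of using only $p$ weight vectors lies between $\lfloor K^{1/p}\rfloor$ and $K^{1/p}$ (Theorem 4). The lower bound uses $p+1$ widely separated amplitudes. It holds for arbitrary selection seminorms, including ones computed from the measurements and residuals.

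2. **A logarithmic gap for constant amplitudes.** In the independent-sign model simulated in [1], one noise profile separates every fixed seminorm from two-stage weights. The gap is of order $K$, for $K$ up to a small multiple of $\log n$ (Theorem 5).

3. **The threshold of each weighting.** For $K=o(\log n)$ and $m/s\to\infty$, where $m$ is the number of measurements, we find the sharp recovery threshold of SOMP-NS (Corollary 2.1). For fixed $K$, constant amplitude and noise satisfying (8), inverse-variance weights are optimal when signs are shared. With independent signs and unequal variances, they are never optimal (Theorem 6).

### 1.3 Related work

The guarantees of [1, 2] are sufficient conditions for a given dictionary. Those of [1] assume an exact recovery criterion, which a Gaussian dictionary meets only when $m$ is at least of order $s^2$. The average-case analyses [7, 8] also give sufficient conditions.

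For one channel and Gaussian dictionaries, Tropp and Gilbert [4] showed that $O(s\log n)$ measurements suffice. Fletcher and Rangan [5] obtained the constant $2$ at high signal-to-noise ratio, and Joseph [6] treated more general noise levels. We borrow the oracle run from [4]. From [5] we borrow the martingale bound for incorrect atoms and the absorption of noise into least-squares coefficients.

Our converses also need to follow each correct atom along the whole run. For this we use the standard leave-one-out idea, with the measurement noise hiding the omitted atom.

The closest negative result is due to Davies and Eldar [9]. They showed that SOMP cannot exploit the rank of the signal in the noiseless worst case, and they studied selection rules that change with the residual. Gaussian guarantees for such rules appear in [10]. Other related work includes single-channel lower bounds under coherence assumptions [11], information-theoretic limits [12], and single-channel recovery from samples of mixed quality [13]. We know of no earlier bound that relates the number of measurements to the number of weightings used.

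### 1.4 Outline

Sections 2 and 3 describe the model and the algorithms. Section 4 collects standard estimates. Section 5 proves sufficient and necessary conditions for recovery, and Section 6 derives the price of fixed weights. Section 7 returns to the simulations of [1].

### 1.5 Conventions

The notation $\|\cdot\|$ refers to the Euclidean norm of a vector or the spectral norm of a matrix. The entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector.

The dictionary $\Phi$ has columns $\phi_j$. For an index set $T$, its column submatrix is $\Phi_T$, and $P_T$ is the orthogonal projector onto the span of $\Phi_T$. Row $j$ of $X$, written as a column vector, is $X_j$. The submatrix of rows indexed by $T$ is $X_T$.

An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. All inequalities are meant for sufficiently large $n$.

## 2 Signal model

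### 2.1 Dictionary, coefficients and noise

We observe
$$Y=\Phi X+E\in\mathbb R^{m\times K},$$
where $\Phi$, $X$ and $E$ are independent. The $n$ atoms are $\phi_j=g_j/\|g_j\|$, with independent standard Gaussian vectors $g_j\in\mathbb R^m$. The columns of $E$ are independent, and column $k$ is $\mathcal N(0,\sigma_k^2I)$ with $\sigma_k>0$.

The support $S$ has size $s=\lfloor n^\theta\rfloor$ for a fixed $\theta\in(0,1)$. Its atoms are called *correct*.

An *amplitude profile* consists of fixed numbers $1=\mu_1>\dots>\mu_L>0$ and fixed positive proportions $\pi_1,\dots,\pi_L$ that sum to $1$. The support is partitioned into levels $\mathcal L_i$ of size $\pi_is+O(1)$, and
$$X_j=\mu_i\varepsilon_j\qquad(j\in\mathcal L_i).$$
The sign vectors $\varepsilon_j$ are independent. As in [1], we distinguish two patterns.

- **Sign pattern 1:** $\varepsilon_j$ is uniform on $\{\mathbf 1,-\mathbf 1\}$. We set $\Gamma=\mathbf 1\mathbf 1^{\mathrm T}$.
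- **Sign pattern 2:** $\varepsilon_j$ is uniform on $\{-1,1\}^K$. We set $\Gamma=I$.

Up to scaling, $L=1$ is the model simulated in [1]. Unions of levels are written $\mathcal L_{\le i}$, $\mathcal L_{\ge i}$, and so on.

### 2.2 Normalization and assumptions

Define
$$\ell=2\log n,\qquad a_k=\ell\sigma_k^2,\qquad A=\operatorname{diag}(a_k),\qquad F=\sum_{k=1}^K\frac1{a_k},\qquad r=\frac{\ell s}{m}.$$
We call $r$ the *load*. Dividing the load by some factor multiplies the number of measurements by that factor.

The noise, together with the interference from levels $i,\dots,L$, is described by
$$V_i=A+r\omega_i\Gamma,\qquad \omega_i=\sum_{i'\ge i}\pi_{i'}\mu_{i'}^2.$$
In particular, $\omega_{L+1}=0$ and $V_{L+1}=A$. We also set
$$V=A+r\Gamma,\qquad \|z\|_*=\|V^{-1/2}z\|.$$
Then $\omega_LV\preceq V_i\preceq V$ for $i\le L$. Since $A\preceq V$, we have $\|A^{1/2}y\|_*\le\|y\|$ and $\|X_j\|_*\le\sqrt F$.

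The parameters $m$, $K$ and $\sigma_k$ may depend on $n$. **Throughout the paper we assume**
$$F\le F_0,\qquad \delta:=\sqrt{K/\ell}+\sqrt{s/m}+\ell^{-1/4}\le\delta_0.$$
Here $F_0$ is an arbitrary constant and $\delta_0>0$ is a sufficiently small constant. The constant $\delta_0$, and all constants $C,C_0,C_1$, depend only on $\theta$, $F_0$ and the amplitude profile. The value of $C$ may change from line to line.

## 3 From fixed to variable weights

### 3.1 Pursuits

A *rule* is a nonzero seminorm on $\mathbb R^K$. A *pursuit* starts from $S_0=\emptyset$ and performs the following steps for $t=0,\dots,s-1$.

1. Compute the residual $R^{(t)}=(I-P_{S_t})Y$ and the correlations $z_j^{(t)}=(R^{(t)})^{\mathrm T}\phi_j$.
2. Choose a rule $f_t$ as a measurable function of $R^{(0)},\dots,R^{(t)}$. This function may depend on all model parameters.
3. Obtain $S_{t+1}$ by adding to $S_t$ the index with the largest *score* $f_t(z_j^{(t)})$. Ties go to the smallest index.

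The pursuit *succeeds* if $S_s=S$. It *uses at most $p$ rules* if every run contains at most $p$ distinct seminorms.

A *weight vector* is a vector $q\ge0$ with $\sum_kq_k=1$. SOMP-NS is the pursuit that always uses
$$f_q(z)=\sum_{k=1}^Kq_k|z_k|.$$
Weight vectors are deterministic unless stated otherwise. Pursuits with one rule also include the $\ell_2$ and $\ell_\infty$ versions of SOMP, applied after any linear mixing of the channels computed from $Y$.

### 3.2 The oracle run

The *oracle run* of a pursuit restricts step 3 to $S\setminus S_t$. It depends only on $\mathcal F=(\Phi_S,X,E)$, so it is independent of the incorrect atoms.

If the pursuit succeeds, it coincides with its oracle run, and no incorrect atom ever scores more than the selected atom. Conversely, the pursuit succeeds if every atom selected by the oracle run scores strictly more than all incorrect atoms.

From now on, $S_t$, $R^{(t)}$, $z_j^{(t)}$ and $f_t$ refer to the oracle run.

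## 4 Technical background

### 4.1 Seminorms

Every rule has the representation $f(z)=\max_{w\in\mathcal W_f}\langle w,z\rangle$, where
$$\mathcal W_f=\{w:\langle w,z\rangle\le f(z)\text{ for all }z\}$$
is compact. For a positive semidefinite matrix $H$, put
$$f[H]=\max_{w\in\mathcal W_f}\sqrt{w^{\mathrm T}Hw}.$$
If $H$ is positive definite, then $f[H]>0$, and the Cauchy–Schwarz inequality gives
$$f(z)\le f[H]\,\|H^{-1/2}z\|.\tag{1}$$

For $f_q$, the set $\mathcal W_f$ is the box $|w_k|\le q_k$. Hence $f_q[H]=\sqrt{q^{\mathrm T}Hq}$ whenever $H$ has nonnegative entries.

### 4.2 Gaussian estimates

We use three standard facts.

- **(G1)** If $g$ is standard Gaussian and $h$ is $\Lambda$-Lipschitz, then $\mathbb P[h(g)>\mathbb Eh(g)+x\Lambda]\le e^{-x^2/2}$ [16, Theorem 8.40].
- **(G2)** For $N'\le N$, all singular values of an $N\times N'$ standard Gaussian matrix lie within $\sqrt{N'}+x$ of $\sqrt N$, except with probability $2e^{-x^2/2}$ [16, Theorem 9.26].
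- **(G3)** Let $Z_t$ be the partial sums of finitely many independent centered Gaussian vectors, with total sum $Z$. Doob's inequalities give $\mathbb E\max_t\|Z_t\|^2\le4\mathbb E\|Z\|^2$. In the scalar case, they also give $\mathbb P[\max_tZ_t>x\sqrt{\operatorname{Var}Z}]\le e^{-x^2/2}$.

By (G2) and a union bound, all $n$ norms $\|g_j\|$ lie within $2\sqrt\ell$ of $\sqrt m$ w.h.p.

Write $\bar E=E\operatorname{diag}(\sigma_k)^{-1}$, which is a standard Gaussian matrix. Put
$$Y_i=\Phi_{\mathcal L_{\ge i}}X_{\mathcal L_{\ge i}}+E,$$
so that $Y_1=Y$ and $Y_{L+1}=E$.

**Lemma 1 (Basic estimates).** *The following event $\Omega$ holds w.h.p.*

1. *$\|\Phi_S^{\mathrm T}\Phi_S-I\|\le C\sqrt{s/m}$.*
2. *The singular values of $\bar E$ lie within $2\sqrt\ell$ of $\sqrt m$. Moreover, $\|P_S\bar E\|\le2\sqrt s$ and $\max_{j\in S}\|\bar E^{\mathrm T}\phi_j\|\le2\sqrt\ell$.*
3. *For every $w\in\mathbb R^K$ and $i\le L+1$,*
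$$(1-\delta)\sqrt{w^{\mathrm T}V_iw}\le\sqrt{\ell/m}\,\|Y_iw\|\le(1+\delta)\sqrt{w^{\mathrm T}V_iw},$$
*and $\sqrt{\ell/m}\,\|Xw\|\le2\sqrt{w^{\mathrm T}Vw}$.*

*Proof.* Items 1 and 2 follow from (G1), (G2), the estimate on $\|g_j\|$, and $K\le\ell=o(s)$.

For $i\le L$, the matrix $\sum_{j\in\mathcal L_{\ge i}}X_jX_j^{\mathrm T}$ lies w.h.p. between $(1-\delta/2)s\omega_i\Gamma$ and $(1+\delta/2)s\omega_i\Gamma$. This is deterministic for pattern 1. For pattern 2, the diagonal is deterministic and the off-diagonal part has expected squared Frobenius norm at most $K^2s$. The bound on $\|Xw\|$ follows.

Condition on such an $X$. Write $Y_iw=\Phi x+e$, where $x$ is deterministic and $e\sim\mathcal N(0,\varsigma^2I)$. Then $\|Y_iw\|^2$ has mean $v=\|x\|^2+m\varsigma^2$. Its variance is at most
$$\frac{2\|x\|^4}{m}+4\varsigma^2\|x\|^2+2m\varsigma^4=\frac{2v^2}{m}.$$

The mean of $(\ell/m)V_i^{-1/2}Y_i^{\mathrm T}Y_iV_i^{-1/2}$ is therefore within $\delta/2$ of $I$. By polarization, each entry has variance $O(1/m)$. Since $K/\sqrt m=o(\delta)$, Markov's inequality for the squared Frobenius norm proves item 3. ∎

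## 5 General theoretical results

### 5.1 The incorrect atoms

Let $H_t=(\ell/m)(R^{(t)})^{\mathrm T}R^{(t)}$. This matrix determines the largest score of an incorrect atom.

**Lemma 2 (Scores of the incorrect atoms).**

1. *If an iteration $t$ and a rule $f$ are functions of $\mathcal F$, then w.h.p.*
$$\max_{j\notin S}f(z_j^{(t)})\ge(1-\delta)f[H_t].$$
2. *For a deterministic iteration $t$ and a weight vector $q$, w.h.p.*
$$\max_{t'\ge t}\max_{j\notin S}f_q(z_j^{(t')})\le(1+C\delta)f_q[H_t].$$

*Proof.* Condition on $\mathcal F$.

For item 1, let $w$ attain $f[H_t]$. Then $f(z_j^{(t)})\ge\langle g_j,R^{(t)}w\rangle/\|g_j\|$. The numerators are $n-s$ independent centered Gaussians. Their maximum is at least $(1-\delta/2)\sqrt\ell\,\|R^{(t)}w\|$ w.h.p. The estimate on $\|g_j\|$ gives the claim.

For item 2, fix one of the $2^K$ vectors $w=q\circ\varepsilon$, with $\varepsilon\in\{-1,1\}^K$. The projectors are nested, so $\langle g_j,R^{(t')}w\rangle$ has independent increments when read backwards in $t'$. Apply (G3) with $x^2=\ell+2K+\sqrt\ell$. A union bound over $j$ and $\varepsilon$ leaves a failure probability of at most $e^{-\sqrt\ell/2}$. Dividing by $\|g_j\|$ concludes the proof. ∎

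### 5.2 The correct atoms

A correct atom influences the order of selection, so its correlations are not independent of the run. The next lemma controls this dependence.

For $j\in S$, the phrase *until selection* refers to all iterations up to and including the one that selects $j$. Let $\Delta_j$ be the maximum, until selection, of
$$\|z_j^{(t)}-X_j-E^{\mathrm T}\phi_j\|_*.$$

**Lemma 3 (Interference along the run).** *For every $j\in S$ and every event $\mathcal B$ determined by $X$ and $E^{\mathrm T}\phi_j$,*
$$\mathbb P[\Omega\cap\mathcal B\cap\{\Delta_j>C\delta\}]\le2e^{-\sqrt\ell/2}\,\mathbb P[\mathcal B].$$

*Proof.* Run the oracle procedure on the same $Y$ for $s-1$ iterations, but allow only the atoms of $S\setminus\{j\}$. Its residuals $\hat R^{(t)}$ agree with $R^{(t)}$ until selection of $j$.

Put $E'=E+\phi_jX_j^{\mathrm T}$. Let $\Pi$ be the projector onto the column space of $E'$, and set $\xi=(I-\Pi)\phi_j$. Since $(E')^{\mathrm T}\xi=0$,
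$$(\hat R^{(t)})^{\mathrm T}\phi_j-X_j-E^{\mathrm T}\phi_j=(\hat R^{(t)}-E')^{\mathrm T}\Pi\phi_j+(\hat R^{(t)})^{\mathrm T}\xi.\tag{2}$$

*The first term.* The matrix $\bar E'=E'\operatorname{diag}(\sigma_k)^{-1}$ differs from $\bar E$ by at most $\sqrt{F\ell}$ in norm. On $\Omega$, we therefore have
$$\|P_S\Pi\phi_j\|\le\|P_S\bar E'\|\,\|((\bar E')^{\mathrm T}\bar E')^{-1}\|\,\|(\bar E')^{\mathrm T}\phi_j\|\le\frac{C\sqrt{s\ell}}m.$$
The columns of $\hat R^{(t)}-E'$ lie in the span of $\Phi_S$. Also,
$$\|(\hat R^{(t)}-E')V^{-1/2}\|\le\|YV^{-1/2}\|+\ell^{-1/2}\|\bar E'\|\le4\sqrt{m/\ell}.$$
Hence the first term on the right of (2) has $*$-norm at most $C\sqrt{s/m}$, for every $t$.

*The second term.* Condition on
$$X,\qquad\Phi_{S\setminus\{j\}},\qquad E',\qquad(E')^{\mathrm T}\phi_j.$$
These variables determine $Y$, $\mathcal B$ and all the residuals $\hat R^{(t)}$.

Given $X$ and $\Phi_{S\setminus\{j\}}$, the joint density of $(\phi_j,E')$ with respect to spherical and Lebesgue measure is proportional to
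$$\exp\Big(-\tfrac12\big\|(E'-\phi_jX_j^{\mathrm T})\operatorname{diag}(\sigma_k)^{-1}\big\|_{\mathrm F}^2\Big).$$
Because $\|\phi_j\|=1$, this density depends on $\phi_j$ only through $(E')^{\mathrm T}\phi_j$. Under our conditioning, the direction of $\xi$ is thus uniform in the kernel of $\Pi$. It has the law of the direction of $(I-\Pi)g$, with $g$ standard Gaussian.

Consider the seminorm
$$N(g)=\max_t\|(\hat R^{(t)})^{\mathrm T}g\|_*.$$
We may assume $\|YV^{-1/2}\|\le2\sqrt{m/\ell}$, since this inequality holds on $\Omega$ and is determined by the conditioning. Then $N$ is $2\sqrt{m/\ell}$-Lipschitz. Jensen's inequality and (G3), applied backwards in time, give
$$\mathbb EN((I-\Pi)g)\le\mathbb EN(g)\le2\|YV^{-1/2}\|_{\mathrm F}\le4\sqrt{Km/\ell}.$$

By (G1) and (G2), except with probability $2e^{-\sqrt\ell/2}$, both
$$N((I-\Pi)g)\le4\delta\sqrt m\qquad\text{and}\qquad\|(I-\Pi)g\|\ge\sqrt m/2$$
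hold. As $\|\xi\|\le1$, they imply $N(\xi)\le8\delta$. Integrating over $\mathcal B$ proves the lemma. ∎

The factor $\mathbb P[\mathcal B]$ lets us apply Lemma 3 to the rare atoms that the noise weakens most.

Set $d=\lceil s/\ell^2\rceil$. Call $j\in S$ *regular* if $\|z_j^{(t)}-X_j\|_*\le C_1\delta$ until selection, where $C_1$ is a sufficiently large constant.

**Lemma 4 (Regular and weakened atoms).**

1. *W.h.p., fewer than $d$ correct atoms are irregular.*
2. *Let $y\in\mathbb R^K$ be deterministic, with $\|y\|\le1$. W.h.p., some $j\in\mathcal L_L$ satisfies, until selection,*
$$\big\|z_j^{(t)}-\varepsilon_j\circ(\mu_L\mathbf 1-\sqrt\theta A^{1/2}y)\big\|_*\le C\delta.$$

*Proof.* The vector $\zeta_j=-\varepsilon_j\circ\bar E^{\mathrm T}\phi_j$ is standard Gaussian. By (G1),
$$\|E^{\mathrm T}\phi_j\|_*\le\ell^{-1/2}\|\zeta_j\|\le\delta$$
except with probability $e^{-\sqrt\ell/2}$. Together with Lemma 3, this bounds the expected number of irregular atoms on $\Omega$ by $3se^{-\sqrt\ell/2}=o(d)$. Markov's inequality proves item 1.

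For item 2, write $y=\|y\|u$ with $\|u\|=1$, and let $\mathsf Q$ be the standard Gaussian tail function. Define $h_0$ by $\mathsf Q(h_0)=\ell/|\mathcal L_L|$, so that $h_0=\sqrt{\theta\ell}+O(1)$. Put $h=\|y\|h_0$.

Fix $\lceil\ell/\mathsf Q(h)\rceil$ indices of $\mathcal L_L$. For these indices, consider the events
$$\mathcal B_j=\{\langle\zeta_j,u\rangle\ge h\}.$$
They are independent given $(X,E)$. If the singular values of $\bar E$ obey Lemma 1, each has conditional probability at least
$$\mathsf Q\big(h(1+C\sqrt{\ell/m})\big)-n^{-1}\ge\mathsf Q(h)/2.$$
Here we used $\mathbb P[\|g_j\|>\sqrt m+\sqrt\ell]\le n^{-1}$, $\ell^{3/2}/\sqrt m\to0$ and $\mathsf Q(h)\ge\ell/s$. Thus some $\mathcal B_j$ occurs w.h.p.

Given $\mathcal B_j$, the component of $\zeta_j$ orthogonal to $u$ remains standard Gaussian. Moreover, $\mathsf Q(h+x)/\mathsf Q(h)\le e^{-x^2/2}$ for $x\ge0$. Hence
$$\|\zeta_j-hu\|\le\sqrt K+2\ell^{1/4}$$
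except with conditional probability $2e^{-\sqrt\ell/2}$.

Since $\sum_j\mathbb P[\mathcal B_j]\le2\ell$, Lemma 3 and a union bound show that, w.h.p., every $j$ for which $\mathcal B_j$ occurs satisfies
$$\Delta_j\le C\delta\qquad\text{and}\qquad\|\ell^{-1/2}\zeta_j-\sqrt\theta y\|\le C\delta.$$
The identity $X_j+E^{\mathrm T}\phi_j=\varepsilon_j\circ(\mu_L\mathbf 1-\ell^{-1/2}A^{1/2}\zeta_j)$ finishes the proof. ∎

### 5.3 A sufficient condition for recovery

For a weight vector $q$, define
$$\psi(q)=\min_{\|y\|\le1}\sum_kq_k\big|\mu_L-\sqrt{\theta a_k}\,y_k\big|$$
and the *margins*
$$M_i(q)=\mu_i-\sqrt{q^{\mathrm T}V_iq}\quad(i\le L),\qquad M_{L+1}(q)=\psi(q)-\sqrt{q^{\mathrm T}Aq}.$$
Margin $M_i$ compares an atom of level $i$ with the best incorrect atom when that level is reached. The last margin makes the same comparison for the most weakened atom, once the interference has vanished.

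The function $M_{L+1}$ is concave, and Cauchy–Schwarz gives
$$M_{L+1}(q)\ge\mu_L-(1+\sqrt\theta)\sqrt{q^{\mathrm T}Aq}.\tag{3}$$

Put $t_0=0$, $t_i=|\mathcal L_{\le i}|-d$ for $1\le i\le L$, and $t_{L+1}=s$. *Stage $i$* consists of the iterations $t_{i-1}\le t<t_i$.

**Theorem 1 (Recovery with one weight vector per stage).** *There is a constant $C_0$ with the following property. If $M_i(q^{(i)})\ge C_0\delta$ for $i=1,\dots,L+1$, then the pursuit that uses the weights $q^{(i)}$ in stage $i$ succeeds w.h.p.*

*Proof.* We work on the events of Lemmas 1, 2 and 4.

*Correct atoms in stage $i\le L$.* Let $q=q^{(i)}$. The hypothesis gives $f_q[V]\le\omega_L^{-1/2}$. By (1), the score of an unselected regular atom is within $C\delta$ of its amplitude.

More than $d$ atoms of $\mathcal L_{\le i}$ remain throughout the stage, so one of them is regular. The selected score is therefore at least $\mu_i-C\delta$. For small $\delta_0$, it follows that no regular atom of $\mathcal L_{>i}$ is selected in stages $1,\dots,i$. Consequently, at most $2d$ atoms of $\mathcal L_{\le i}$ remain at time $t_i$.

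*Incorrect atoms in stage $i\le L+1$.* By the preceding paragraph,
$$R^{(t_{i-1})}=(I-P_{S_{t_{i-1}}})(Y_i+\Phi_DX_D)$$
for some $D\subseteq S$ with $|D|\le2d$. If $|w_k|\le q_k^{(i)}$ for all $k$, then $\|\Phi_DX_Dw\|\le C\sqrt d$. Since $\sqrt{d\ell/m}\le C\delta$, Lemmas 1 and 2 bound every incorrect score in stage $i$ by
$$\sqrt{(q^{(i)})^{\mathrm T}V_iq^{(i)}}+C\delta.\tag{4}$$

*Correct atoms in the last stage.* Let $q=q^{(L+1)}$, so that $q^{\mathrm T}Aq\le1$. The least-squares coefficients $\tilde X=X_S+\Phi_S^+E$ have rows $\tilde X_j=X_j+A^{1/2}y_j$. Given $\Phi_S$, the vector $y_j$ is centered Gaussian with covariance
$$\ell^{-1}[(\Phi_S^{\mathrm T}\Phi_S)^{-1}]_{jj}I.$$
By (G1) and a union bound, $\max_j\|y_j\|\le\sqrt\theta+C\delta$ w.h.p.

Write $y_j=\sqrt\theta y+y'$, with $\|y\|\le1$ and $\|y'\|\le C\delta$. For each $k$,
$$|X_{jk}+\sqrt{\theta a_k}\,y_k|\ge\mu_L-\sqrt{\theta a_k}\min\{|y_k|,\mu_L/\sqrt{\theta a_k}\}\ge0.$$
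The vector of these minima has norm at most $1$. Therefore $f_q(\tilde X_j)\ge\psi(q)-C\delta$ for every $j\in S$.

Let $J=S\setminus S_t$. Then
$$\Phi_J^{\mathrm T}R^{(t)}=G\tilde X_J,\qquad G=\Phi_J^{\mathrm T}(I-P_{S_t})\Phi_J.$$
The matrix $G^{-1}$ is a principal submatrix of $(\Phi_S^{\mathrm T}\Phi_S)^{-1}$, so $\|G-I\|\le C\delta$. Applying Cauchy–Schwarz first over $j$ and then over $k$, we obtain
$$\begin{aligned}
\frac1{|J|}\sum_{j\in J}f_q(z_j^{(t)}-\tilde X_j)
&\le C\delta\sum_kq_k\Big(\frac1{|J|}\sum_{j\in J}\tilde X_{jk}^2\Big)^{1/2}\\
&\le C\delta\Big(1+\sqrt{q^{\mathrm T}Aq}\,\max_j\|y_j\|\Big)\le C\delta.
\end{aligned}$$
The selected score is thus at least $\psi(q)-C\delta$.

For large $C_0$, the selected score exceeds (4) in every stage. ∎

### 5.4 A necessary condition for recovery

The converse applies to every pursuit.

**Theorem 2 (Constraints on a successful pursuit).** *Fix a pursuit and a deterministic vector $y$ with $\|y\|\le1$. W.h.p., either the pursuit fails or both of the following statements hold.*

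1. *For each $i\le L$, some rule $f$ used in the run and some $j\in S$ satisfy*
$$f[V_i]\le(1+C\delta)\,\mu_if(\varepsilon_j).\tag{5}$$
2. *Some rule $f$ used in the run and some $j\in S$ satisfy*
$$f[A]\le f\big(\varepsilon_j\circ(\mu_L\mathbf 1-\sqrt\theta A^{1/2}y)\big)+C\delta f[V].\tag{6}$$

*Proof.* We work on the events of Lemmas 1 and 4. The iterations chosen below are functions of $\mathcal F$, so Lemma 2 applies to them.

For item 1, let $t$ be the first iteration that selects a regular atom $j\in\mathcal L_{\ge i}$, and let $f=f_t$. By (1), the selected score is at most $\mu_if(\varepsilon_j)+C\delta f[V]$.

Let $D$ be the set of irregular atoms in $\mathcal L_{\ge i}$. Put $T=\mathcal L_{<i}\cup D$ and $J=S\setminus T$. Since $S_t\subseteq T$, every $w$ satisfies
$$\begin{aligned}
\|R^{(t)}w\|&\ge\|(I-P_T)(\Phi_JX_J+E)w\|\\
&\ge\|Y_iw\|-\|\Phi_DX_Dw\|-\|P_T\Phi_J\|\,\|Xw\|-\|P_SEw\|.
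\end{aligned}$$

Lemma 1 gives $\|P_T\Phi_J\|\le C\sqrt{s/m}$. We also have $|\langle X_{j'},w\rangle|\le\sqrt F\sqrt{w^{\mathrm T}Vw}$ for every $j'$. The three subtracted terms therefore total at most
$$C\big(\sqrt d+\sqrt{s/\ell}\big)\sqrt{w^{\mathrm T}Vw}\le C\delta\sqrt{m/\ell}\sqrt{w^{\mathrm T}V_iw}.$$

Hence $f[H_t]\ge(1-C\delta)f[V_i]$. By Lemma 2, some incorrect atom scores at least $(1-C\delta)f[V_i]$. In a successful run, this cannot exceed the selected score. Since $f[V]\le Cf[V_i]$, we obtain (5).

For item 2, let $t$ be the iteration that selects the atom supplied by Lemma 4(2), and let $f=f_t$. Its score is bounded by the right side of (6). On the other hand,
$$\|R^{(t)}w\|\ge\|(I-P_S)Ew\|\ge(1-C\delta)\sqrt{m/\ell}\sqrt{w^{\mathrm T}Aw}.$$
Some incorrect atom thus scores at least $(1-C\delta)f[A]$. Since $f[A]\le f[V]$, success implies (6). ∎

For SOMP-NS, the two theorems match.

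**Corollary 2.1 (Threshold of SOMP-NS).** *For a sufficiently large $C_0$, SOMP-NS with weights $q$ succeeds w.h.p. if $\min_iM_i(q)\ge C_0\delta$. It fails w.h.p. if $\min_iM_i(q)\le-C_0\delta$.*

*Proof.* The first claim is Theorem 1.

For the second, note that $f_q(\varepsilon_j)=1$. Thus (5) gives $M_i(q)\ge-C\delta$ for $i\le L$, as well as $f_q[V]\le C$. Choosing $y$ to attain $\psi(q)$ in (6) gives $M_{L+1}(q)\ge-C\delta$. ∎

The threshold is sharp whenever $K=o(\log n)$ and $m/s\to\infty$, because $\delta$ then tends to zero.

## 6 The price of fixed weights

### 6.1 Freely varying weights

For $\lambda\ge0$, let $q^\lambda$ be the weight vector with $q_k^\lambda\propto1/(a_k+\lambda)$. By Cauchy–Schwarz, it is the unique weight vector attaining
$$\min_q q^{\mathrm T}(A+\lambda I)q=\Big(\sum_k\frac1{a_k+\lambda}\Big)^{-1}.\tag{7}$$
The vector $q^0$ is the inverse-variance weighting of [1]. Weights of the form $q^\lambda$ are classical in random-effects estimation [15].

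An *instance* consists of a fixed $K$, fixed numbers $a_1,\dots,a_K$, and an amplitude profile, such that
$$\mu_L^2F>(1+\sqrt\theta)^2.\tag{8}$$
The right side is the familiar boundary for exact variable selection in Gaussian noise [14]. By (3), condition (8) ensures $M_{L+1}(q^0)>0$.

For an instance, *at load $r$* means that $\ell s/m$ converges to a constant $r>0$. In this case $\delta\to0$. Let $r^\star$ be the largest $r$ such that
$$\mu_i^2\sum_k\frac1{a_k+r\omega_i}\ge1\qquad\text{for all }i\le L.$$
It is positive by (8).

**Theorem 3 (The best possible load).** *Consider an instance with sign pattern 2. At every load $r<r^\star$, the pursuit that uses $q^{r\omega_i}$ in stage $i$ succeeds w.h.p. At every load $r>r^\star$, every pursuit fails w.h.p.*

*Proof.* If $r<r^\star$, all margins of the stated weights are positive by (7) and (8). Theorem 1 applies.

Conversely, (1) and (5) imply
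$$1\le(1+C\delta)\mu_i\|V_i^{-1/2}\varepsilon_j\|=(1+o(1))\,\mu_i\Big(\sum_k\frac1{a_k+r\omega_i}\Big)^{1/2}.$$
For $r>r^\star$, this is false for some $i$. ∎

### 6.2 A limited number of rules

We can now state the main result.

**Theorem 4 (The $K^{1/p}$ law).** *Fix integers $K,p\ge1$, and consider sign pattern 2.*

1. *For every instance and every load $r<r^\star/K^{1/p}$, some pursuit that uses weight vectors and changes them at most $p-1$ times succeeds w.h.p. For $p=1$, the weights $q^0$ suffice.*
2. *For every $\epsilon>0$, there is an instance with $K$ channels and $p+1$ amplitudes on which every pursuit using at most $p$ rules fails w.h.p. at every load*
$$r>\frac{(1+\epsilon)\,r^\star}{\lfloor K^{1/p}\rfloor}.$$

*Proof.* **Item 1.** Set $r'=K^{1/p}r<r^\star$ and $q^{(i)}=q^{r'\omega_i}$ for $i\le L+1$. These weights have positive margins at load $r'$.

Comparing the minimization problems (7) for two values of $\lambda$ shows that $\|q^\lambda\|$ is nonincreasing in $\lambda$. The numbers $\|q^{(i)}\|^2$ therefore form a nondecreasing sequence in $[1/K,1]$.

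Split this interval into $p$ intervals whose endpoints have ratio $K^{1/p}$. This divides the stages into at most $p$ consecutive groups. Throughout each group, use the member $\tilde q$ with the smallest value of $q^{\mathrm T}Aq$. For any stage $i\le L$ in that group,
$$\tilde q^{\mathrm T}A\tilde q+r\omega_i\|\tilde q\|^2\le(q^{(i)})^{\mathrm T}Aq^{(i)}+r'\omega_i\|q^{(i)}\|^2<\mu_i^2.$$

The last group contains $q^0$, which uniquely minimizes $q^{\mathrm T}Aq$, so the last stage still uses $q^0$. All margins are positive at load $r$, and Theorem 1 applies.

**Item 2.** We construct an instance in which each level is visible in $B=\lfloor K^{1/p}\rfloor$ times fewer channels than the level before it. For $1\le i\le p+1$, set
$$K_i=B^{p+1-i},\qquad Z=\sum_{i=1}^{p+1}K_i,\qquad\pi_i=K_i/Z,\qquad\mu_i=\eta^{i-1},$$
where $\eta>0$ is a small constant. With $K_0=K$ and $K_{p+2}=0$, set
$$a_k=\eta^{2i-1}\qquad\text{for }K_{i+1}<k\le K_i,\quad0\le i\le p+1.$$
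For every level $i$, these choices give
$$a_k\le\eta\mu_i^2\quad(k\le K_i),\qquad a_k\ge\mu_i^2/\eta\quad(k>K_i).\tag{9}$$
In particular, $\mu_L^2F\ge1/\eta$, so (8) holds when $\eta\le1/4$.

We first bound $r^\star$ from below. We have
$$\pi_i\mu_i^2\le\omega_i\le(\pi_i+\eta^2)\mu_i^2.$$
Uniform weights on the first $K_i$ channels therefore satisfy $q^{\mathrm T}V_iq\le\mu_i^2[\eta+r(Z^{-1}+\eta^2)]$. By (7),
$$r^\star\ge\frac{1-\eta}{Z^{-1}+\eta^2}.\tag{10}$$

Now consider a successful run that uses at most $p$ rules and satisfies the conclusions of Theorem 2. There are $p+1$ levels, so one rule $f$ satisfies (5) for two levels $i<i'$.

Choose $w\in\mathcal W_f$ with the largest $\ell_1$ norm, and set $q_k=|w_k|/\|w\|_1$. This weight vector may be random. Every sign vector $\varepsilon$ satisfies $f(\varepsilon)\le\|w\|_1$. Since $V_i$ and $V_{i'}$ are diagonal, (5) gives, for large $n$,
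$$q^{\mathrm T}V_iq\le(1+\eta)\mu_i^2,\qquad q^{\mathrm T}V_{i'}q\le(1+\eta)\mu_{i'}^2.$$

The second inequality and (9) force $q_k\le\sqrt{2\eta}$ for $k>K_{i'}$. Almost all the weight thus lies on $K_{i'}$ channels, and Cauchy–Schwarz gives
$$\|q\|^2\ge\frac{(1-K\sqrt{2\eta})^2}{K_{i'}}.$$
The first inequality gives $r\pi_i\|q\|^2\le1+\eta$. Since $K_i\ge BK_{i'}$, we conclude that
$$r\le\frac ZB\cdot\frac{1+\eta}{(1-K\sqrt{2\eta})^2}.$$

By (10), the right side is less than $(1+\epsilon)r^\star/B$ when $\eta$ is small enough. At any larger load, the pursuit fails w.h.p. ∎

The two bounds coincide whenever $K$ is a $p$-th power. For $p=1$, they show that inverse-variance weights lose at most a factor $K$, and that no fixed rule has a better worst-case guarantee. They also show that order $\log K$ rules are necessary and sufficient to stay within a constant factor of $r^\star$ on all instances.

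### 6.3 Constant amplitude

The instances above have a large dynamic range. The next theorem shows that a gap of order $K$ also occurs when all amplitudes are equal. The atoms weakened by the noise then play the role of a second level.

**Theorem 5 (A logarithmic gap).** *Let $L=1$, with sign pattern 2. Put $b=(1+\sqrt\theta/2)^2$ and*
$$a_1=\tfrac14,\qquad a_2=\dots=a_K=\frac{K-1}{b}.$$
*There are constants $c_\theta,C_\theta>0$ with the following property. Suppose that*
$$2\le K\le c_\theta\log n,\qquad C_\theta\frac{s\log n}{K}\le m\le c_\theta s\log n.$$
*Then every pursuit with one rule fails w.h.p., whereas a pursuit with two weight vectors and one change succeeds w.h.p.*

*Proof.* Here $F=4+b<7$ and $2/c_\theta\le r\le2K/C_\theta$. Taking $c_\theta$ small and $C_\theta\ge1$ makes $\delta$ smaller than any prescribed constant.

In the first stage, use $q=(0,1,\dots,1)/(K-1)$. Then
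$$q^{\mathrm T}V_1q=\frac1b+\frac r{K-1}\le\frac1b+\frac4{C_\theta},$$
which is bounded away from $1$ when $C_\theta$ is large. In the last stage, use $q^0$. By (3), its margin is at least $(1-\sqrt\theta)/2$. Theorem 1 proves success.

Now suppose that a run with a single rule $f$ succeeds and satisfies Theorem 2 for
$$y=(0,1,\dots,1)/\sqrt{K-1}.$$
Put $\alpha=f((1,0,\dots,0))$ and $\beta=f[A]>0$. By (1),
$$f(z)\le\alpha|z_1|+\beta\Big(\sum_{k\ge2}z_k^2/a_k\Big)^{1/2}.$$

Since $V_1=V$, inequality (5) gives
$$f[V]\le2(\alpha+\sqrt b\,\beta)\le2\alpha+3\beta.$$
Since $\sqrt b-\sqrt\theta=1-\sqrt\theta/2$, inequality (6) gives
$$\beta\le\alpha+(1-\sqrt\theta/2)\beta+C\delta(2\alpha+3\beta).$$
For small $\delta$, it follows that $\beta\le8\alpha/\sqrt\theta$. In particular, $\alpha>0$.

Finally, $V\succeq rI$ and (1) imply $\sqrt r\,\alpha\le f[V]$. Therefore
$$\sqrt r\le2+24/\sqrt\theta.$$
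This contradicts $r\ge2/c_\theta$ when $c_\theta$ is small. ∎

For $K=\lfloor c_\theta\log n\rfloor$, the range in Theorem 5 runs from $O(s)$ to $c_\theta s\log n$. Its upper end has the right order. Indeed, if $m\ge4s\log n$, then $(q^0)^{\mathrm T}V_1q^0\le3/4$, and Theorem 1 shows that $q^0$ alone succeeds.

## 7 Optimal weights and earlier numerical results

We now return to the question left open in [1]. Consider an instance with $L=1$, and define
$$\rho(q)=\frac{1-q^{\mathrm T}Aq}{q^{\mathrm T}\Gamma q},\qquad r_{\mathrm{fix}}=\max\{\rho(q):M_2(q)\ge0\}.$$
We call a weight vector *optimal* if it attains this maximum.

**Theorem 6 (Optimal fixed weights).** *For an instance with $L=1$, SOMP-NS with suitable weights succeeds w.h.p. at every load $r<r_{\mathrm{fix}}$. At every load $r>r_{\mathrm{fix}}$, it fails w.h.p. for every deterministic choice of weights. Moreover:*

1. *For sign pattern 1, the unique optimal weight vector is $q^0$.*
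2. *For sign pattern 2, $q^0$ is optimal only if all variances are equal.*
3. *For sign pattern 2, $q^{r^\star}$ is optimal whenever $M_2(q^{r^\star})\ge0$. This holds, in particular, if $r^\star\ge3\max_ka_k$.*
4. *For sign pattern 2 and $K=2$, the optimal weight vector is $q^\lambda$ for some $0<\lambda\le r^\star$.*

*Proof.* The inequality $M_1(q)>0$ is equivalent to $r<\rho(q)$.

If $r<r_{\mathrm{fix}}$, move an optimal vector slightly towards $q^0$. Since $M_2$ is concave and $M_2(q^0)>0$, both margins become positive. If $r>r_{\mathrm{fix}}$, the continuous function $\min(M_1,M_2)$ is negative on the compact set of weight vectors, so it is bounded away from zero. Corollary 2.1 proves the threshold.

For pattern 1, $\rho(q)=1-q^{\mathrm T}Aq$. Item 1 follows from (7).

For pattern 2, $\rho(q)\ge r$ is equivalent to $q^{\mathrm T}(A+rI)q\le1$. By (7), the maximum of $\rho$ is $r^\star$, and it is attained only at $q^{r^\star}$. Convexity of these quadratic forms also shows that $\rho$ increases strictly along the segment to $q^{r^\star}$ from any other point at which $\rho>0$.

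If the variances differ, then $q^0\ne q^{r^\star}$. A short step along that segment preserves $M_2>0$ and increases $\rho$. This proves item 2.

The first claim of item 3 is now immediate. If $r^\star\ge3\max_ka_k$, then $4A\preceq A+r^\star I$. Hence $(q^{r^\star})^{\mathrm T}Aq^{r^\star}\le1/4$, and (3) gives $M_2(q^{r^\star})>0$.

For $K=2$, the set $\{M_2\ge0\}$ is an interval with $q^0$ in its interior. The optimal vector is the point of this interval nearest to $q^{r^\star}$. The continuous path $\lambda\mapsto q^\lambda$ joins $q^0$ to $q^{r^\star}$, which proves item 4. ∎

Inverse-variance weighting can even be much worse than plain SOMP. For pattern 2, take $a_1=\eta^2$ and $a_k=\eta$ for $k\ge2$, and let $\eta\to0$. Both $q^0$ and the uniform weights have $M_2>0$. However, $\rho(q^0)$ tends to $1$, while the threshold of the uniform weights tends to $K$.

For coefficients of amplitude $\mu_X$, the weights in item 3 become, at the threshold,
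$$q_k\propto\frac1{\sigma_k^2+s\mu_X^2/m}.$$
Independent signs produce interference that is uncorrelated across channels, so spreading the weight reduces it. Shared signs produce the same interference in every channel, and the weights have no effect on it.

This agrees with both observations of [1]. In its three configurations with independent signs, $s\mu_X^2/m$ is approximately $0.25$, $1.12$ and $1.87$, while $\sigma_1^2+\sigma_2^2=1$. The added term thus grows with the support and draws the weights towards uniformity. The comparison is qualitative: those simulations minimize the failure probability at $n=1000$, whereas Theorem 6 optimizes an asymptotic threshold.

## 8 Future work

Theorem 4 leaves a rounding gap when $K$ is not a $p$-th power. Our proofs also require $F$ to be bounded and both $K/\log n$ and $s/m$ to be small. Removing the bound on $F$ would require a different proof of Lemma 3.

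The lower bounds concern the pursuits of Section 3. They do not cover algorithms that renormalize projected atoms, discard earlier choices, or perform more than $s$ iterations.

## 9 Conclusion

We have determined the recovery threshold of SOMP-NS in a Gaussian model with random signs, and used it to limit what weight optimization can achieve. For fixed $K$ and independent signs, the worst-case cost of using $p$ selection rules lies between $\lfloor K^{1/p}\rfloor$ and $K^{1/p}$. A single rule can therefore cost a factor $K$ in measurements, however it is tuned. A gap of the same order occurs for constant amplitudes, where one change of weights removes it.
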